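\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{State-dependent noise covariances enable rate optimal\\ batch correction for continuous cell states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When cells vary along a continuum, a batch effect that slides them along it looks like a change in cell composition. The existing minimax theory of batch correction concerns finitely many well separated clusters, where this confounding is absent. We resolve it in the same Gaussian model, with the clusters replaced by an $m$-dimensional set of states. The batch effects are unknown Lipschitz fields of any direction and need not be small. The compositions are unknown and differ between batches, subject to density bounds, and a reference batch contains all states. The key assumption is that the unknown noise covariance is shared by the batches and changes with the state in sufficiently many directions.

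When the means trace out embedded manifolds of bounded curvature, the minimax loss with $n$ cells and noise level $\sigma$ is of order $\sigma^2+n^{-2/(m+2)}$ for $n^{-3/(2m+4)}\le\sigma\le1$. A non-iterative algorithm that matches local covariance matrices attains this rate. Noise is necessary: for $\sigma\le n^{-4m-8}$ no method is consistent. If the covariance has a Lipschitz and sufficiently indefinite derivative, we also prove that the batch effects are identifiable at every fixed $\sigma>0$. They can then be estimated at a logarithmic rate, no polynomial rate is possible, and the risk of the Bayes oracle is attained asymptotically.
\end{abstract}

\section{Introduction}\label{sec:intro}

Two single-cell datasets from the same tissue can differ for technical reasons, and they can differ because they contain cells in different proportions. Batch correction should remove the first kind of difference and keep the second. For well separated cell types the two are easy to tell apart: a batch effect moves a cluster, whereas a change in composition alters its weight. Differentiation and activation, however, produce continua of states.

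Consider a differentiation trajectory measured in two batches, and suppose that the second batch has more cells near the mature end. Its cells may really be more mature. They may also have been pushed along the trajectory by a batch effect. The two explanations give the same curve and the same density of cells on it, yet they call for different corrections and lead to different biological conclusions.

Existing approaches choose between these explanations by assumption. Mutual nearest neighbors \citep{haghverdi} assumes that batch effects are nearly orthogonal to biological variation, and Harmony \citep{korsunsky} penalizes differences in composition. \citet{ding} analyze cross-batch diffusion on a shared manifold. They show that under general distortions it links nearest points, which need not represent the same state. Building on \citet{chen}, \citet{cao} obtained the minimax rate of batch correction in a Gaussian mixture model, and proved that their algorithm MoDaH attains it. Their guarantee requires finitely many states, all present in every batch, a diverging signal-to-noise ratio, and a consistent initialization.

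One assumption in the model of \citet{cao} turns out to resolve the confounding. There, the covariance of a cell depends on its state but not on its batch. A cell that has been pushed along the trajectory therefore keeps the covariance of its true state. The obstacle is that in a continuum the covariance of a single state is never observed, since every neighborhood mixes it with variation between states. We overcome this obstacle in two regimes. When the noise is small, the contamination is nearly of low rank, which leads to a simple algorithm and matching minimax bounds. When the noise level is fixed, we prove an identifiability theorem for continuous Gaussian mixtures with unknown means and covariances, under rank and sign conditions on the variation of the covariance.

\subsection{Model and Problem Formulation}

\paragraph{Model}
A state $\theta=(k,t)$ consists of a cell type and $m\ge1$ continuous coordinates, so the state space is $\Theta=[K]\times[0,1]^m$. The distance $|\theta-\theta'|$ is Euclidean within a cube and equals $\sqrt m$ between different cubes. There are $B\ge2$ batches of sizes $n_b$, with $n=\sum_bn_b$. The cells are independent, and cell $i$ of batch $b$ follows
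\begin{equation}\label{eq:model}
\theta_{bi}\sim\pi_b,\qquad X_{bi}\mid\theta_{bi}=\theta\ \sim\ \cN\big(\mu(\theta)+\beta_b(\theta),\ \sigma^2\Sigma(\theta)\big)\quad\text{in }\R^d.
\end{equation}
Only the $X_{bi}$ are observed. The functions $\mu,\beta_b,\Sigma$ and the compositions $\pi_b$ are unknown. Batch $1$ is the reference, so $\beta_1=0$, and we write $\mu_b=\mu+\beta_b$. Setting $m=0$ would give the model of \citet{cao}, with random labels and a different centering of the batch effects.

\paragraph{Loss function}
A correction method computes vectors $\hat c_{bi}$ from the data and reports $X_{bi}-\hat c_{bi}$. As in \citet{cao}, its loss is
\[
\cL(\hat c)=\frac1n\sum_{b,i}\|\hat c_{bi}-\beta_b(\theta_{bi})\|^2 .
\]
If all parameters were known, the best method would be the Bayes oracle $c^*_{bi}=\E[\beta_b(\theta_{bi})\mid X_{bi}]$.

\paragraph{Asymptotic regime and minimax rates}
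We keep $B,K,d,m$ fixed as $n\to\infty$, and $1/\sigma$ plays the role of the signal-to-noise ratio. Under Conditions \ref{c1} and \ref{c2} below, the minimax risk is of order
\begin{equation}\label{eq:rate}
\sigma^2+n^{-2/(m+2)}\qquad\text{for }\ n^{-3/(2m+4)}\le\sigma\le1,
\end{equation}
and it is of constant order for $\sigma\le n^{-4m-8}$. For fixed $\sigma$ even the Bayes oracle can have positive risk. We then ask for its risk to be attained, which is possible under Conditions \ref{c1} and \ref{c3}.

\medskip
Section \ref{sec:method} describes the estimators and Section \ref{sec:theory} states the results. Section \ref{sec:disc} discusses related ideas and limitations. All proofs are in the appendix.

\section{Methodology}\label{sec:method}

For a symmetric matrix $M$, let $\lambda_j(M)$ be its $j$-th largest eigenvalue, $s_j(M)$ its $j$-th largest singular value, and $\|M\|$ its operator norm.

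\paragraph{Small noise}
The sample covariance of the cells near a given cell has two parts. One comes from the noise. The other comes from the spread of the states, and it nearly vanishes on a subspace of codimension $m$. If two cells from different batches share a state, the difference of their local covariances therefore nearly vanishes on a subspace of codimension $2m$. Such a matrix has at most $2m$ large eigenvalues of each sign. This suggests comparing local covariances through
\[
\rho(M)=\max\{\lambda_{2m+1}(M),\ \lambda_{2m+1}(-M)\},
\]
which ignores those eigenvalues. Algorithm \ref{alg} needs no initialization, and it estimates neither tangent spaces nor compositions. The constant $\Gamma$ in its last step is the one in Condition \ref{c1}.

\begin{algorithm}[ht]
\caption{Local Covariance Matching}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} Data $\{X_{bi}\}$, dimension $m$, bandwidth $h$, bound $\Gamma$.
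\State [1] For each cell $(b,i)$, give the other cells $l$ of batch $b$ weights $w_l\propto\exp(-\|X_{bl}-X_{bi}\|^2/(2h^2))$ that sum to one. Compute
\[
\bar X_{bi}=\sum_{l\ne i}w_lX_{bl},\qquad S_{bi}=\sum_{l\ne i}w_l(X_{bl}-\bar X_{bi})(X_{bl}-\bar X_{bi})^\top .
\]
\State [2] Call the first $\lceil h^{-m}\rceil$ cells of batch $1$ anchors. For $b\ge2$, match cell $(b,i)$ to an anchor $\hat\jmath$ that minimizes $\rho(S_{bi}-S_{1j})$.
\State \textbf{Output:} $\hat c_{1i}=0$, and for $b\ge2$ the projection $\hat c_{bi}$ of $\bar X_{bi}-\bar X_{1\hat\jmath}$ onto $\{c:\|c\|\le2\Gamma\}$.
\end{algorithmic}
\end{algorithm}

\paragraph{Fixed noise}
When $\sigma$ is fixed, no neighborhood in expression space isolates a state. We use the moment generating function along a complex diagonal instead. With $\omega=e^{\ii\pi/4}$ and $x\in\R^d$, let
\begin{equation}\label{eq:Phi}
\Phi_b(x)=\E\,e^{\omega x^\top X_{bi}}=\int\exp\Big(\omega x^\top\mu_b(\theta)+\frac{\ii\sigma^2}2x^\top\Sigma(\theta)x\Big)\,\pi_b(d\theta).
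\end{equation}
The covariance now affects only the phase. Near a distant point $x$, state $\theta$ oscillates at a frequency close to $\sigma^2\Sigma(\theta)x$, so different states separate in frequency. Put $\tau=\sqrt{a_0\log n}$ for a small constant $a_0>0$. We choose $(\hat\mu,\hat\beta_b,\hat\Sigma,\hat\pi_b)$ in the compact parameter space $\cP_2$ defined below to minimize
\begin{equation}\label{eq:md}
\max_b\sup_{\|x\|\le2\tau}\Big|\frac1{n_b}\sum_ie^{\omega x^\top X_{bi}}-\Phi_b(x)\Big|,
\end{equation}
and take $\hat c$ to be the Bayes oracle of the fitted model.

\section{Theoretical Results}\label{sec:theory}

\subsection{Preliminaries}

Fix $\Gamma\ge1$. Constants $c,C>0$ may depend on $B,K,d,m,\Gamma$ and may change from line to line.

\begin{condition}[Regularity and separation]\label{c1}
Let $d\ge4m+1$.
\begin{enumerate}
\item For each $b$, $n_b\ge n/\Gamma$ and $\pi_b$ has a density bounded by $\Gamma$. Every ball of radius $r\le1$ centered in $\supp\pi_b$ has $\pi_b$-mass at least $r^m/\Gamma$. Moreover, $\supp\pi_1=\Theta$.
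\item Each $\mu_b$ is bounded by $\Gamma$ and is $\Gamma$-Lipschitz.
\item $\Sigma$ is $\Gamma$-Lipschitz with eigenvalues in $[1/\Gamma,\Gamma]$, and for all $\theta,\theta'$,
\begin{equation}\label{eq:sep}
\max_{\pm}\ \lambda_{4m+1}\big(\pm(\Sigma(\theta)-\Sigma(\theta'))\big)\ge|\theta-\theta'|/\Gamma .
\end{equation}
\end{enumerate}
\end{condition}

The compositions need not be continuous. A batch other than the reference may lack whole cell types or stretches of a trajectory. Each regime needs one further condition.

\begin{condition}[For small noise]\label{c2}
For all $b,\theta,\theta'$, $\|\mu_b(\theta')-\mu_b(\theta)\|\ge|\theta-\theta'|/\Gamma$. There are $m$-dimensional subspaces $T_b(\theta)$ such that $\mu_b(\theta')-\mu_b(\theta)$ lies within $\Gamma|\theta-\theta'|^2$ of $T_b(\theta)$.
\end{condition}

\begin{condition}[For fixed noise]\label{c3}
On each cube, $\Sigma$ has a $\Gamma$-Lipschitz derivative. Its directional derivatives satisfy $\lambda_m(\partial_v\Sigma(\theta))\ge1/\Gamma$ for every $\theta$ and every unit vector $v\in\R^m$.
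\end{condition}

Let $\cP_1$ be the set of parameters satisfying Conditions \ref{c1} and \ref{c2}, and $\cP_2$ the set satisfying Conditions \ref{c1} and \ref{c3}. For $m=1$, the sign requirement in Condition \ref{c3} says that the variance grows in some direction and shrinks in another. An example with $d=6$ that meets all requirements on $\Sigma$ is
\[
\Sigma(k,t)=I+\frac{2k+t}{4K+2}\,\mathrm{diag}(1,1,1,1,1,-1).
\]
For general $m$ and large $d$, one can give each coordinate $t_j$ its own diagonal block with $4m+1$ entries of each sign. The separation \eqref{eq:sep} holds generically in moderate dimension.

\begin{proposition}\label{prop:generic}
Suppose that $d>8m$ and $(d-8m)(d-8m+1)>4m$. Let $\Sigma$ be any $C^2$ symmetric matrix function on $\Theta$. For Lebesgue almost all symmetric matrices $(M_{kj})$, the function $\Sigma(k,t)+M_{k0}+\sum_{j=1}^mt_jM_{kj}$ satisfies \eqref{eq:sep} for some $\Gamma$.
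\end{proposition}

Thus $d\ge10$ suffices for trajectories and $d\ge19$ for surfaces.

\subsection{Minimax Lower Bounds}

\begin{theorem}\label{thm:lower}
Suppose that some function satisfies part 3 of Condition \ref{c1} with some constant, and let $\Gamma$ be sufficiently large. Then for all large $n$ and all $0<\sigma\le1$,
\[
\inf_{\hat c}\sup_{\cP_1}\E\cL(\hat c)\ge c\big(\sigma^2+n^{-2/(m+2)}\big).
\]
If $0\le\sigma\le n^{-4m-8}$, the left side is at least $c$.
\end{theorem}

The term $\sigma^2$ is the cost of locating a single cell. It replaces the exponentially small misclustering term of \citet{cao}. The second term is the cost of matching states across batches. It does not improve as $\sigma$ decreases, because the information about the matching is carried by the noise. Once the noise is too small to be distinguished from fine detail of the unknown manifold, that information is lost.

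\subsection{Error Bounds for Local Covariance Matching}

\begin{theorem}\label{thm:upper}
Let $A$ be a sufficiently large constant, and run Algorithm \ref{alg} with $h=A(\sigma+n^{-1/(m+2)})$. For all large $n$ and all $n^{-3/(2m+4)}\le\sigma\le1$,
\[
\sup_{\cP_1}\E\cL(\hat c)\le C\big(\sigma^2+n^{-2/(m+2)}\big),
\]
where $C$ also depends on $A$.
\end{theorem}

Theorems \ref{thm:lower} and \ref{thm:upper} establish \eqref{eq:rate}. They also show that the minimax risk is not monotone in the signal-to-noise ratio.

\subsection{Batch Correction at a Fixed Noise Level}

At a fixed noise level it is not evident that the distribution of the data determines the states at all. Let $H_b$ be the mixing distribution of batch $b$, that is, the law of $(\mu_b(\theta),\Sigma(\theta))$ under $\pi_b$.

\begin{theorem}\label{thm:fixed}
Fix any $\sigma>0$, and let constants depend on $\sigma$.
\begin{enumerate}
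\item[(i)] Within $\cP_2$, the distribution of $X_{bi}$ determines $H_b$. The distributions of all batches determine the Bayes oracle, and they determine $\beta_b(\theta)$ as a function of $\Sigma(\theta)$ for $\theta\in\supp\pi_b$.
\item[(ii)] For sufficiently small $a_0$, the estimator \eqref{eq:md} satisfies
\[
\sup_{\cP_2}\big\{\E\cL(\hat c)-\E\cL(c^*)\big\}\to0 .
\]
Moreover, uniformly over $\cP_2$, the following holds with probability at least $1-Cn^{-1/8}$. For every $b$ and $\theta\in\supp\pi_b$ there is $\theta'\in\Theta$ with
\[
\|\hat\Sigma(\theta')-\Sigma(\theta)\|+\|\hat\mu(\theta')-\mu(\theta)\|+\|\hat\beta_b(\theta')-\beta_b(\theta)\|\le C/\sqrt{a_0\log n}.
\]
\item[(iii)] If $\cP_2$ is nonempty and $\Gamma$ is sufficiently large, then for all large $n$ it contains two parameters with the same $\Sigma$ and uniform compositions, whose fields $\beta_2$ differ by at least $(\log n)^{-C}$ in supremum norm, and whose laws for the whole sample are at total variation distance $O(1/n)$.
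\end{enumerate}
\end{theorem}

Condition \ref{c2} is not assumed here, so a batch effect may fold the manifold or make two cell types collide. The main step is a stability statement for a single batch.

\begin{proposition}\label{prop:stable}
Fix $\sigma>0$. Let $(\mu,\Sigma,\pi)$ and $(\mu',\Sigma',\pi')$ satisfy the requirements of Conditions \ref{c1} and \ref{c3} on the mean, covariance and composition of a non-reference batch. Let $\Phi,\Phi'$ be their transforms \eqref{eq:Phi}. If $\tau\ge C$ and $|\Phi(x)-\Phi'(x)|\le e^{-\tau^2}$ for $\|x\|\le2\tau$, then for every $\theta_0\in\supp\pi$ there is $\theta'\in\supp\pi'$ with
\[
\|\mu'(\theta')-\mu(\theta_0)\|+\|\Sigma'(\theta')-\Sigma(\theta_0)\|\le C/\tau .
\]
\end{proposition}

\begin{remark}\label{rem:root}
Smoothness and compactness alone do not identify a continuous Gaussian mixture. Stop a Brownian motion $W$ at the first time $T$ with $T=1-W_T^2$, a barrier of the type introduced by \citet{root}. Then $T\le1$, and given $W_T=w$ the variable $W_2$ has law $\cN(w,1+w^2)$. Hence $\cN(0,2)$ is a mixture of $\cN(w,1+w^2)$ over $w\in[-1,1]$.
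\end{remark}

\section{Discussion}\label{sec:disc}

\paragraph{Connections with earlier work}
MoDaH pools each covariance across batches and uses it to classify cells within a batch, while the correspondence between batches is supplied by its initialization. Here the shared covariance supplies the correspondence. Some dependence of $\Sigma$ on the state is necessary: if $\Sigma$ is constant, the alternatives in Step 2 of Appendix \ref{app:lower} all generate the same distribution.

Local covariance matrices were used by \citet{singer} to recover latent coordinates from short bursts of a diffusion. Finite Gaussian mixtures are identifiable \citep{yakowitz}, whereas general mixtures over both mean and variance are not \citep{teicher}. \citet{bruni} studied uniqueness for continuous mixtures with unknown mean and variance functions. We do not use their results, and Remark \ref{rem:root} is the reason for our geometric conditions. Logarithmic rates are familiar from manifold deconvolution with known noise \citep{genovese}. The windowed Fourier analysis of quadratic phases behind Proposition \ref{prop:stable} is a classical tool \citep{folland}.

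\paragraph{Potential future works}
We have not determined the minimax rate for $n^{-4m-8}<\sigma<n^{-3/(2m+4)}$, and the powers of $\log n$ in Theorem \ref{thm:fixed} do not match. We do not know the smallest number that can replace $4m+1$ in \eqref{eq:sep}, or whether the sign requirement in Condition \ref{c3} can be removed. The estimator \eqref{eq:md} is a theoretical construction, and no experiments are reported. Finally, all results assume that the batch leaves the covariance unchanged. Since sequencing depth affects noise, a batch-specific scale factor would be a useful extension.

\newpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Fix $\Sigma$ as in the hypothesis and put $\mu(k,t)=(t+2ke_1,0)\in\R^m\times\R^{d-m}$. Every batch except batch $2$ has uniform states and no batch effect. Since $n_2\ge n/\Gamma$, it suffices to bound from below the Bayes risk for one cell $i$ of batch $2$, under priors that do not depend on $i$.

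We use the two-point and hypercube methods \citep[Chapter 2]{tsybakov}. If two laws are at total variation distance at most $1/2$ and their targets differ by $\delta$, then the two mean squared errors of any estimator sum to at least $\delta^2/4$. Also, for $M,M'$ with eigenvalues in $[1/\Gamma,\Gamma]$,
\begin{equation}\label{eq:kl}
\mathrm{KL}\big(\cN(a,\sigma^2M),\cN(a',\sigma^2M')\big)\le C\big(\|a-a'\|^2/\sigma^2+\|M-M'\|^2\big).
\end{equation}
Below, $\eta>0$ is a sufficiently small constant.

\paragraph{Step 1}
Take $\beta_2=\mu$ and $\pi_2$ uniform. The other cells are independent of $(\theta_{2i},X_{2i})$. By \eqref{eq:kl}, the states $(k,t)$ and $(k,t+\eta\sigma e_1)$ give laws with divergence at most $C\eta^2$, and their targets differ by $\eta\sigma$. Integrating the two-point bound over $\{t_1\le1/2\}$ gives Bayes risk at least $c\sigma^2$.

\paragraph{Step 2}
Divide the first cube into subcubes of side $\ell=1/\lceil n^{1/(m+2)}\rceil$ with lower corners $y_j$. Let $\chi\ge0$ be a nonzero smooth function supported inside the unit cube. For signs $\varepsilon=(\varepsilon_j)$ define
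\[
\psi_\varepsilon(y)=y+\eta\ell\sum_j\varepsilon_j\,\chi\big((y-y_j)/\ell\big)e_1
\]
on the first cube, and let $\psi_\varepsilon$ be the identity on the others. This is a $2$-bi-Lipschitz bijection of $\Theta$. Let $\theta_{2l}=\psi_\varepsilon(U_l)$ with $U_l$ uniform, and let $\mu_2=\mu\circ\psi_\varepsilon^{-1}$. These parameters lie in $\cP_1$ for large $\Gamma$, and
\[
X_{2l}\mid U_l\sim\cN\big(\mu(U_l),\sigma^2\Sigma(\psi_\varepsilon(U_l))\big),\qquad\beta_2(\theta_{2l})=\mu(U_l)-\mu(\psi_\varepsilon(U_l)).
\]
Draw the signs uniformly and reveal all $U_l$ to the estimator. Condition on $U_i$, lying in subcube $j$, and on all signs except $\varepsilon_j$. By \eqref{eq:kl}, the two values of $\varepsilon_j$ give laws with divergence at most $C\eta^2\ell^2(1+n\ell^m)\le C\eta^2$. Their targets differ by $2\eta\ell\chi((U_i-y_j)/\ell)$. Averaging over $U_i$ gives Bayes risk at least $c\ell^2$. Together with Step 1, this proves the first claim.

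\paragraph{Step 3}
Now let $\sigma\le n^{-4m-8}$, and use the two maps $\psi_\pm$ of Step 2 with $\ell=1$. Divide the first cube into subcubes of side $n^{-3}$ with lower corners $y_j$. On subcube $j$ put
\[
\zeta(y)=n^{-6}\chi_0\big(n^3(y-y_j)\big)Z_j,\qquad\chi_0(t)=\prod_{r=1}^mt_r^2(1-t_r)^2,
\]
where the $Z_j\in\R^d$ are independent with a fixed smooth, compactly supported density. Put $\zeta=0$ on the other cubes. The derivative of $\zeta$ is $O(n^{-3})$ and is $C$-Lipschitz. Hence $\mu_2=(\mu+\zeta)\circ\psi_\pm^{-1}$ gives parameters in $\cP_1$.

With probability $1-O(1/n)$, no subcube contains two of the $U_l$, and the argument of $\chi_0$ at each $U_l$ in the first cube is at least $n^{-2}$ from the boundary. Condition on such $U_l$. For cells in the first cube, the vectors $\zeta(U_l)$ are then independent copies of $Z_1$ scaled by factors of at least $cn^{-6-4m}$. Removing the Gaussian noise from these cells changes the law of the data by at most $Cn\sigma n^{6+4m}\le C/n$ in total variation. After this removal the law does not depend on the sign. The targets for the two signs differ by $2\eta\chi(U_i)+O(n^{-6})$ when $U_i$ is in the first cube, so the Bayes risk is at least $c$. \qed

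\section{Proof of Theorem \ref{thm:upper}}

Every error is at most $4\Gamma$, so we may assume $h\le1$. Put
\[
s=\sigma^2/h^2\le A^{-2},\qquad\tilde\Sigma(\theta)=(\Sigma(\theta)^{-1}+sI)^{-1},\qquad p=m+3.
\]
The assumptions give $nh^{m+2}\ge1$ and $h^2/\sigma\le C\sqrt h$. In this proof, $C_0$ denotes constants that do not depend on $A$.

\paragraph{Step 1: local moments}
We show that each cell has an orthogonal projection $Q_{bi}$ of corank $m$ and a random variable $\xi_{bi}\ge0$ with $\E[\xi_{bi}^p\mid\theta_{bi}]\le Ch^p$, such that on $\{\xi_{bi}<1\}$,
\begin{equation}\label{eq:local}
\|\bar X_{bi}-\mu_b(\theta_{bi})\|\le\xi_{bi},\qquad\big\|Q_{bi}\big(S_{bi}/\sigma^2-\tilde\Sigma(\theta_{bi})\big)Q_{bi}\big\|\le\xi_{bi}.
\end{equation}

Condition on $\theta_{bi}=\theta_0$ and $X_{bi}=x$. Write $z=\|x-\mu_b(\theta_0)\|/h$, $r=|\theta-\theta_0|/h$, $G_\theta=(I+s\Sigma(\theta))^{-1}$ and $w(y)=\exp(-\|y-x\|^2/(2h^2))$. Completing the square shows that $w$ times the density of a cell in state $\theta$ equals $W(\theta)$ times the density of $\cN(\nu(\theta),\sigma^2\tilde\Sigma(\theta))$, where
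\[
\nu(\theta)=x+G_\theta(\mu_b(\theta)-x),\qquad W(\theta)=\sqrt{\det G_\theta}\,\exp\Big(-\frac{(\mu_b(\theta)-x)^\top G_\theta(\mu_b(\theta)-x)}{2h^2}\Big).
\]
Since $\mu_b$ is bi-Lipschitz, $W(\theta)\le e^{C_0z^2-cr^2}$ everywhere, and $W(\theta)\ge ce^{-C_0z^2}$ for $r\le1$. Hence $\bar W=\int W\,d\pi_b\ge ch^me^{-C_0z^2}$. For an independent cell $X$ of batch $b$, write $\tilde\E f=\E[w(X)f(X)]/\bar W$.

Let $Q=Q_{bi}$ project onto the orthogonal complement of $G_{\theta_0}T_b(\theta_0)$. We have
\[
\nu(\theta)-\nu(\theta_0)=G_{\theta_0}\big(\mu_b(\theta)-\mu_b(\theta_0)\big)+(G_\theta-G_{\theta_0})(\mu_b(\theta)-x),
\]
so Condition \ref{c2} gives
\[
\|Q(\nu(\theta)-\nu(\theta_0))\|\le Ch^2r(r+z)\le C\sigma\sqrt h\,r(r+z).
\]
Put $Y=Q(X-\nu(\theta_0))/\sigma$. Integrating over $\theta$, with the bounds on $W$ and on the density of $\pi_b$, yields
\begin{equation}\label{eq:bias}
\|\tilde\E YY^\top-Q\tilde\Sigma(\theta_0)Q\|+\|\tilde\E Y\|^2+\tilde\E\|X-x\|+zh\le Che^{C_0z^2}.
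\end{equation}

Let $f$ be one of $1$, $Y$, $YY^\top$ and $(X-x)/h$. The same integration and $w\le1$ give $\E\|wf\|^q\le Ch^me^{C_0z^2}$ for $q\in\{2,p\}$. Let $\hat f$ be the average of $wf/\bar W$ over the other cells of batch $b$. By Rosenthal's inequality,
\[
\big(\E\|\hat f-\tilde\E f\|^p\big)^{1/p}\le Ce^{C_0z^2}(nh^m)^{-1/2}\le Che^{C_0z^2}.
\]
Let $D$ be the sum of the four deviations $\|\hat f-\tilde\E f\|$ and the right side of \eqref{eq:bias}. The weighted sample mean of $f$ is $\hat f/\hat1$, and $QS_{bi}Q/\sigma^2$ is the weighted sample covariance of $Y$. If $D\le1/2$, then $\hat1\ge1/2$ and both errors in \eqref{eq:local} are at most $CD$. Take $\xi_{bi}=CD$ with $C\ge2$.

Finally, $z\le\sqrt\Gamma\|g\|/A$ for a standard Gaussian vector $g$. For large $A$ the factor $e^{pC_0z^2}$ therefore has bounded expectation, which gives the moment bound on $\xi_{bi}$.

\paragraph{Step 2: the matching score}
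We have $\tilde\Sigma(\theta)-\tilde\Sigma(\theta')=G_{\theta'}(\Sigma(\theta)-\Sigma(\theta'))G_\theta$, which differs from $\Sigma(\theta)-\Sigma(\theta')$ by at most $C_0s|\theta-\theta'|$. For large $A$, Weyl's inequality shows that $\tilde\Sigma$ satisfies \eqref{eq:sep} with $2\Gamma$.

Fix a cell $(b,i)$ with $b\ge2$. Write $\xi=\xi_{bi}$, and for each anchor $j$ write $\xi_j=\xi_{1j}$, $d_j=|\theta_{bi}-\theta_{1j}|$ and $M_j=(S_{bi}-S_{1j})/\sigma^2$. Suppose $\xi,\xi_j<1$. The ranges of $Q_{bi}$ and $Q_{1j}$ share a subspace $V$ of codimension $2m$. By \eqref{eq:local}, the compressions to $V$ of $M_j$ and of $\tilde\Sigma(\theta_{bi})-\tilde\Sigma(\theta_{1j})$ differ by at most $\xi+\xi_j$. Cauchy interlacing states that $\lambda_{l+2m}(M)\le\lambda_l(M|_V)\le\lambda_l(M)$. Applying it with $l=2m+1$ and with $l=1$, for both signs, gives
\begin{equation}\label{eq:score}
c_1d_j-\xi-\xi_j\le\rho(M_j)\le Cd_j+\xi+\xi_j,\qquad c_1=1/(2\Gamma\sqrt m).
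\end{equation}
The left inequality also holds when $\xi_j\ge1$, because $c_1d_j\le1$ and $\rho\ge0$ for $d\ge4m+1$.

\paragraph{Step 3: the risk}
Let $j^*$ minimize $d_j$, and put
\[
Z=\max_j(\xi_j-c_1d_j/2)_+,\qquad\Xi=d_{j^*}+\xi+Z.
\]
Then $\xi_j\le Z+c_1d_j/2$ for every $j$. Suppose $\Xi$ is below a small constant, so that $\xi,\xi_{j^*}<1$. From $\rho(M_{\hat\jmath})\le\rho(M_{j^*})$ and \eqref{eq:score} we get $d_{\hat\jmath}+\xi_{\hat\jmath}\le C\Xi<1$. By \eqref{eq:local},
\[
\|\hat c_{bi}-\beta_b(\theta_{bi})\|\le\xi+\xi_{\hat\jmath}+\Gamma d_{\hat\jmath}\le C\Xi .
\]
For larger $\Xi$ the bound $C\Xi$ holds because the error is at most $4\Gamma$.

It remains to show $\E\Xi^2\le Ch^2$. Step 1 gives $\E\xi^2\le Ch^2$. Since $\supp\pi_1=\Theta$, we have $\mathbb P(d_{j^*}>r)\le\exp(-(r/h)^m/\Gamma)$ for $r\le1$, so $\E d_{j^*}^2\le Ch^2$. As $\theta_{bi}$ is independent of batch $1$ and $p-2=m+1$,
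\[
\E Z^2\le\sum_j\E(\xi_j-c_1d_j/2)_+^2\le Ch^{2-m}\sup_{\theta_0}\int\min\Big\{1,\frac h{|\theta-\theta_0|}\Big\}^{m+1}\pi_1(d\theta)\le Ch^2 .
\]
Averaging over the cells completes the proof. \qed

\section{Proof of Theorem \ref{thm:fixed}}

Here and in Appendices \ref{app:stable} and \ref{app:lemmas}, we replace $\Sigma$ by $\sigma^2\Sigma$ and enlarge $\Gamma$ in the estimates, so that $\sigma=1$. By \eqref{eq:sep}, $\Sigma$ is bi-Lipschitz.

\paragraph{Part (i)}
Suppose two parameters, the second marked by primes, give the same law for batch $b$. Apply Proposition \ref{prop:stable} in both directions and let $\tau\to\infty$. This shows that $H_b$ and $H_b'$ have the same support.

The relation $\Sigma(\theta)=\Sigma'(\theta')$ thus defines a bi-Lipschitz map from $\supp\pi_b'$ onto $\supp\pi_b$, under which the means agree. It sends $\pi_b'$ to a measure with bounded density. Let $g$ be the difference between the density of $\pi_b$ and this density. Then
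\[
\int\exp\Big(\omega x^\top\mu_b(\theta)+\frac\ii2x^\top\Sigma(\theta)x\Big)g(\theta)\,d\theta=0\qquad\text{for all }x,
\]
so the left side of \eqref{eq:approx} in Lemma \ref{lem:kernel} vanishes. At an interior Lebesgue point $\theta_0$ of $g$, letting $\tau\to\infty$ and then $L\to\infty$ gives $g(\theta_0)=0$. Hence $H_b=H_b'$.

For $\theta\in\supp\pi_b$, the vectors $\mu_b(\theta)$ and $\mu(\theta)$ are the unique means paired with $\Sigma(\theta)$ in $\supp H_b$ and $\supp H_1$. This determines $\beta_b$ as a function on $\supp H_b$, and with it the Bayes oracle.

\paragraph{Part (ii)}
On $\|x\|\le2\tau+1$, the derivatives of $e^{\omega x^\top X_{bi}}$ of order at most $d$ have second moments at most $Ce^{C\tau^2}$. By the Sobolev inequality, the criterion \eqref{eq:md} at the true parameter has expectation at most $Ce^{C\tau^2}n^{-1/2}\le Cn^{-1/4}$ for small $a_0$. By Markov's inequality, with probability at least $1-Cn^{-1/8}$ the true and fitted transforms satisfy
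\begin{equation}\label{eq:good}
\max_b\sup_{\|x\|\le2\tau}|\hat\Phi_b(x)-\Phi_b(x)|\le2n^{-1/8}\le e^{-\tau^2}.
\end{equation}
For $\theta\in\supp\pi_b$, apply Proposition \ref{prop:stable} to batches $b$ and $1$. It gives two fitted states whose covariances are within $C/\tau$ of $\Sigma(\theta)$. They are within $C/\tau$ of each other because $\hat\Sigma$ is bi-Lipschitz. The displayed bound in (ii) follows.

Since $c^*_{bi}$ is the conditional mean of $\beta_b(\theta_{bi})$ given all the data, the excess risk equals $n^{-1}\sum_{b,i}\E\|\hat c_{bi}-c_{bi}^*\|^2$. The space $\cP_2$ is compact under uniform convergence of $\mu_b,\Sigma,\partial\Sigma$ and weak convergence of $\pi_b$. The Bayes oracle is jointly continuous in the parameter and the observation.

Take any sequence of pairs of parameters satisfying \eqref{eq:good} with $n\to\infty$. Every limit pair has equal transforms, hence equal Bayes oracles by the proof of (i). So on the event \eqref{eq:good}, the difference between the true and fitted oracles tends to zero uniformly on compact sets of observations, and uniformly over $\cP_2$. Both oracles are bounded by $2\Gamma$ and the $X_{bi}$ are uniformly tight. Therefore the excess risk tends to zero uniformly.

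\paragraph{Part (iii)}
The Gaussian density is a holomorphic $L^1$-valued function of its mean and covariance on a complex neighborhood of the compact set of permitted values. Use Taylor expansions of degree $C\log n$ on a fixed finite cover of that set. They show that all mixtures lie within $n^{-2}$ of a single subspace of $L^1$ of dimension at most $(\log n)^C$. The mixtures can therefore be covered by $\exp((\log n)^{C_1})$ balls of radius $3n^{-2}$, for a constant $C_1$.

Let $N=\lceil(\log n)^{C_1+1}\rceil$. Fix a permitted $\Sigma$, uniform compositions, and $\mu_b=0$ for $b\ge2$. For $\varepsilon\in\{0,1\}^N$ set
\[
\mu_1(k,t)=e_1\sum_{j=1}^N\varepsilon_j\Big(\frac1{2N}-\Big|t_1-\frac{2j-1}{2N}\Big|\Big)_+ .
\]
Two of these $2^N$ choices give laws for a cell of batch $1$ that lie in the same ball. Their samples are at total variation distance $O(1/n)$, and their fields $\beta_2=-\mu_1$ differ by $1/(2N)$. \qed

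\section{Proof of Proposition \ref{prop:generic}}

Draw $(M_{kj})$ uniformly from a ball, and consider the difference quotients of the perturbed function. Within a cube, parametrize them by $(t,r,v)$, where the two points are $t$ and $t+rv$ with $\|v\|=1$, and include the directional derivatives at $r=0$. Between cubes, parametrize them by the two states. The quotients are Lipschitz on this compact parameter set, which has an $\eta$-net of size $C\eta^{-2m}$. Each quotient is bounded and has a density bounded uniformly in the parameter.

The symmetric matrices of rank at most $8m$ form an algebraic set of codimension $q=(d-8m)(d-8m+1)/2>2m$. A given quotient lies within $C\eta$ of this set with probability $O(\eta^q)$. Take a union bound over the net and let $\eta\to0$. Almost surely every quotient has rank at least $8m+1$, and so has $4m+1$ eigenvalues of one sign. Compactness gives a uniform lower bound on their size. \qed

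\section{Proof of Proposition \ref{prop:stable}}\label{app:stable}

We use the measure $P_0$ and the kernel $\Psi$ of Appendix \ref{app:lemmas}. Write $\mu_0=\mu(\theta_0)$ and $\Sigma_0=\Sigma(\theta_0)$. For a unit vector $u$ and $x\sim\cN(\tau u,L^2I)$, define
\[
F=\E\big[\Phi(x)e^{-\omega x^\top\mu_0-\ii x^\top\Sigma_0x/2}\big]=\int\Psi\big(\mu(\theta)-\mu_0,\Sigma(\theta)-\Sigma_0\big)\,\pi(d\theta).
\]
The exchange of integrals is valid because the integrand is bounded by $e^{2\Gamma\|x\|}$. Define $F'$ in the same way from $(\mu',\Sigma',\pi')$, with the same $\mu_0,\Sigma_0$.

\paragraph{Step 1: a lower bound}
Let $u$ be separating at $\theta_0$, and apply \eqref{eq:approx} to the density of $\pi$. By Condition \ref{c1}, the region $\|t\|\le1$ contributes at least $e^{-\Gamma^2/2}/\Gamma$ to the nonnegative integral on the right. Fix a large constant $L$. Then $|F|\ge2c_2\tau^{-m}$ for large $\tau$ and a constant $c_2>0$. Also,
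\[
|F-F'|\le e^{-\tau^2+2\Gamma\tau}+2\,\E\big[e^{2\Gamma\|x\|}\mathbf 1\{\|x\|>2\tau\}\big]=o(\tau^{-m}).
\]
Therefore
\begin{equation}\label{eq:Flow}
|F'|\ge c_2\tau^{-m}\qquad\text{for every separating }u.
\end{equation}

\paragraph{Step 2: a candidate state}
Put $\Delta'(\theta)=\Sigma'(\theta)-\Sigma_0$, and let $\theta_*$ minimize $s_{2m+1}(\Delta'(\theta))$ over $\Theta$. By \eqref{eq:sep} and Weyl's inequality for singular values,
\[
|\theta-\theta_*|/\Gamma\le s_{4m+1}\big(\Delta'(\theta)-\Delta'(\theta_*)\big)\le2s_{2m+1}(\Delta'(\theta)).
\]
Let $R\ge1$ be a large constant and $r=2^lR/\tau$ with $l=0,1,\dots$. Apply Lemma \ref{lem:null}(a) with $\eta=(\tau r)^{-1/4}$ to the family $\{\Delta'(\theta)/r:r\le|\theta-\theta_*|<2r\}$, which has the required covering because $\Sigma'$ is Lipschitz. Sum over $l$. Outside a set of $u$ of $P_0$-measure at most $CR^{-1/4}\le1/4$,
\begin{equation}\label{eq:shell}
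\tau\|\Delta'(\theta)u\|\ge\tfrac12(\tau|\theta-\theta_*|)^{3/4}\qquad\text{whenever }|\theta-\theta_*|\ge R/\tau .
\end{equation}
The set $\mathcal U$ of separating vectors that satisfy \eqref{eq:shell} has $P_0(\mathcal U)\ge1/2$, and $\mathcal U=-\mathcal U$.

\paragraph{Step 3: an upper bound}
Put $a_*=\mu'(\theta_*)-\mu_0$. Take $u\in\mathcal U$, with its sign chosen so that $u^\top a_*\le0$. By \eqref{eq:modulus},
\[
|F'|\le Ce^{-\tau|u^\top a_*|/\sqrt2}\int\exp\big(\Gamma\tau|\theta-\theta_*|-c\tau^2\|\Delta'(\theta)u\|^2\big)\,\pi'(d\theta),
\]
where $c$ and $C$ do not depend on $R$. By \eqref{eq:shell} and the bound on the density of $\pi'$, the region $|\theta-\theta_*|\ge R/\tau$ contributes at most $c_2\tau^{-m}/2$ once $R$ and then $\tau$ are large. By \eqref{eq:Flow}, the remaining ball must meet $\supp\pi'$, and
\[
c_2/2\le CR^me^{\Gamma R}\exp\Big(-\tau|u^\top a_*|/\sqrt2-c\big(\tau\|\Delta'(\theta_*)u\|-\Gamma R\big)_+^2\Big).
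\]
Hence $|u^\top a_*|+\|\Delta'(\theta_*)u\|\le C/\tau$ for all $u\in\mathcal U$. Lemma \ref{lem:null}(b), applied to $a_*$ and to each row of $\Delta'(\theta_*)$, gives $\|a_*\|+\|\Delta'(\theta_*)\|\le C/\tau$. Any $\theta'\in\supp\pi'$ within $R/\tau$ of $\theta_*$ has the required property. \qed

\section{Technical Lemmas}\label{app:lemmas}

Let $(\mu,\Sigma)$ be the mean and covariance functions of one batch under Conditions \ref{c1} and \ref{c3}. Fix $\theta_0\in\Theta$ and write $D[v]=\partial_v\Sigma(\theta_0)$. Call a unit vector $u$ \emph{null} if $u^\top D[v]u=0$ for all $v\in\R^m$. All constants below are uniform in $\mu,\Sigma,\theta_0$.

We use the following result from Chapter 20 of \citet{agrachev}. Let $q:\R^d\to\R^m$ be a homogeneous quadratic map such that, for every $v\ne0$, the form $v^\top q$ has at least $m$ positive eigenvalues. Then $q$ has a zero at which its differential is surjective.

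\begin{lemma}\label{lem:null}
There is a probability measure $P_0$ on the null vectors with the following properties.
\begin{enumerate}
\item[(a)] Let $\eta\le1$, and let $\mathcal M$ be a family of symmetric matrices with $s_{2m+1}\ge c'$ that is covered by $C'\eta^{-m}$ balls of radius $\eta$. Then $P_0\{\inf_{M\in\mathcal M}\|Mu\|\le\eta\}\le C\eta$, where $C$ also depends on $c',C'$.
\item[(b)] For every $a\ne0$, $P_0\{|a^\top u|\le c\|a\|\}\le1/4$.
\item[(c)] For some constant $\eta_0>0$, with $P_0$-probability at least $3/4$,
\begin{equation}\label{eq:separating}
\|(\Sigma(\theta)-\Sigma(\theta_0))u\|\ge\eta_0|\theta-\theta_0|\qquad\text{for all }\theta\in\Theta.
\end{equation}
\end{enumerate}
\end{lemma}

We call a null vector that satisfies \eqref{eq:separating} \emph{separating}.

\begin{proof}
For unit $v$ we have $\|D[v]\|\le\Gamma$, $\lambda_m(D[v])\ge1/\Gamma$ and $s_{4m+1}(D[v])\ge1/\Gamma$. The last bound follows from \eqref{eq:sep} at interior points and by continuity elsewhere. These inequalities define a compact set of linear maps $D$.

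For each such $D$, the cited result and the implicit function theorem give a small connected analytic patch of null vectors, of dimension $d-1-m$. On it the differential of $u\mapsto(u^\top D[e_j]u)_{j\le m}$ is surjective. Let $P_0$ be normalized surface measure on the patch. Every ball of radius $\delta$ has $P_0$-measure at most $C\delta^{d-1-m}$.

Every hyperplane $a^\perp$ has $P_0$-measure zero. Otherwise, by analyticity, it would contain the cone over the patch, which has dimension $d-m$. Then $a$ would be normal to this cone, so each $u$ in the cone would solve $D[v]u=a$ for some $v\ne0$. The set of such $u$ is semialgebraic of dimension at most $m+d-(4m+1)<d-m$, a contradiction. Compactness of the unit sphere now gives (b), with $1/8$ in place of $1/4$.

The patch varies smoothly under small changes of $D$, so the ball bound and (b) persist on a neighborhood of $D$. A finite cover makes their constants uniform.

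For (a), let $s_{2m+1}(M)\ge c'$. The unit vectors with $\|Mu\|\le3\eta$ lie within $C\eta$ of a sphere of dimension $d-2m-2$. They are covered by $C\eta^{-(d-2m-2)}$ balls of radius $\eta$, so they have $P_0$-measure at most $C\eta^{m+1}$. A union bound over one element of $\mathcal M$ from each covering ball proves (a).

For (c), apply (a) to the matrices $(\Sigma(\theta)-\Sigma(\theta_0))/|\theta-\theta_0|$. In the cube of $\theta_0$ they equal $\int_0^1\partial_v\Sigma(\theta_0+yrv)\,dy$, where $\theta=\theta_0+rv$ and $\|v\|=1$. This is Lipschitz in $(r,v)$. In the other cubes they are Lipschitz in $\theta$. They therefore have the required covering.
\end{proof}

For $a\in\R^d$, a symmetric matrix $\Delta$, a unit vector $u$ and $L\ge2$, define
\[
\Psi(a,\Delta)=\E\exp\Big(\omega x^\top a+\frac\ii2x^\top\Delta x\Big),\qquad x\sim\cN(\tau u,L^2I).
\]

\begin{lemma}\label{lem:kernel}
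With $N_\Delta=1+L^4\|\Delta\|^2$,
\begin{equation}\label{eq:modulus}
\log|\Psi(a,\Delta)|\le\frac{\tau u^\top a}{\sqrt2}-\frac{L^2\tau^2\|\Delta u\|^2}{4N_\Delta}+\frac32L^2N_\Delta\|a\|^2 .
\end{equation}
If $u$ is separating at $\theta_0$ and $g$ is measurable with $|g|\le C$, then
\begin{multline}\label{eq:approx}
(\tau L)^m\int_\Theta\Psi\big(\mu(\theta)-\mu(\theta_0),\Sigma(\theta)-\Sigma(\theta_0)\big)g(\theta)\,d\theta\\
=\int e^{-\|D[t]u\|^2/2}\,g\Big(\theta_0+\frac t{\tau L}\Big)dt+O(1/L)+o(1).
\end{multline}
The integral on the right is over those $t$ for which the argument of $g$ lies in the cube of $\theta_0$. The constant in $O(1/L)$ does not depend on $L$ or $\tau$. For fixed $L$, the term $o(1)$ tends to zero as $\tau\to\infty$, uniformly in $\mu,\Sigma,\theta_0,u,g$.
\end{lemma}

\begin{proof}
Put $y=\omega a+\ii\tau\Delta u$ and $J=(I-\ii L^2\Delta)^{-1}$. Gaussian integration gives
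\begin{equation}\label{eq:exact}
\Psi(a,\Delta)=\sqrt{\det J}\,\exp\Big(\omega\tau u^\top a+\frac{\ii\tau^2}2u^\top\Delta u+\frac{L^2}2y^\top Jy\Big),
\end{equation}
with the branch of the square root that is continuous in $\Delta$ and equals $1$ at $\Delta=0$. We have $\|J\|\le1$ and $\operatorname{Re}J=(I+L^4\Delta^2)^{-1}\succeq I/N_\Delta$. Thus
\[
\operatorname{Re}(y^\top Jy)\le-\frac{\tau^2\|\Delta u\|^2}{N_\Delta}+2\tau\|a\|\|\Delta u\|+\|a\|^2\le-\frac{\tau^2\|\Delta u\|^2}{2N_\Delta}+3N_\Delta\|a\|^2,
\]
which proves \eqref{eq:modulus}.

Now take $a=\mu(\theta)-\mu(\theta_0)$ and $\Delta=\Sigma(\theta)-\Sigma(\theta_0)$. For $|\theta-\theta_0|>L^{-2}$, \eqref{eq:modulus} and \eqref{eq:separating} give $|\Psi|\le C_Le^{C\tau-c_L\tau^2}$ with constants $C_L,c_L>0$ that depend on $L$. This region contributes $o(1)$.

For $|\theta-\theta_0|\le L^{-2}$, write $\theta=\theta_0+t/(\tau L)$. Here $N_\Delta\le1+\Gamma^2$, so $|\Psi|\le Ce^{\Gamma\|t\|-c\|t\|^2}$ with constants that do not depend on $L$. For fixed $L$ and bounded $t$, \eqref{eq:exact} gives, uniformly as $\tau\to\infty$,
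\[
\Psi=(1+o(1))\exp\big(-\|D[t]u\|^2/2+\delta(t)\big),\qquad\delta(t)=\omega\tau u^\top a+\frac{\ii\tau^2}2u^\top\Delta u .
\]
Because $u$ is null, $|u^\top\Delta u|\le C|\theta-\theta_0|^2$. Hence $|\delta(t)|\le C(\|t\|+\|t\|^2)/L$ and $|\operatorname{Re}\delta(t)|\le\Gamma\|t\|$. It follows that
\[
|e^{\delta(t)}-1|\le CL^{-1}(\|t\|+\|t\|^2)e^{\Gamma\|t\|}.
\]
Finally, \eqref{eq:separating} gives $\|D[t]u\|\ge\eta_0\|t\|$ on the domain of integration. Both integrands thus have uniform Gaussian tails, and integrating the last display against $e^{-\|D[t]u\|^2/2}$ gives the term $O(1/L)$ in \eqref{eq:approx}.
\end{proof}

\end{document}
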